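# ON MONOTONE INNER ITERATIONS OF NEARLY LINEAR COST FOR TWO-STAGE PROCESSES WITH M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage process based on a convergent regular splitting converges for any number of inner iterations if the inner splitting is weak regular. We show that weak regularity is compatible with nearly optimal speed. Let $M$ be any nonsingular M-matrix of order $n$ with $m$ nonzero entries. For each $w>0$ with $Mw\ge0$, there is a weak regular splitting of $M$ which halves the error in the $w$-weighted maximum norm in $m(\log n)^{O(1)}$ operations. Moreover, any system $Mv=d$ with $d\ge0$ can be solved with relative error $\varepsilon$ in every component in $m(\log n)^{O(1)}\log(1/\varepsilon)$ operations. Both counts refer to exact arithmetic and exclude a randomized preparation of polynomial cost, made once for $M$. They require no symmetry and do not depend on the size of the entries. For an outer splitting $A=M-N$ with $|N|w\le\gamma Mw$, $0<\gamma<1$, one inner iteration per step gives the convergence factor $(1+\gamma)/2$.

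## 1. Introduction

A two-stage process for the linear equations

$$Af=b,\qquad A=M-N, \tag{1}$$

replaces each solution of a system with matrix $M$ by $p$ steps of an inner iteration. Nichols [14] proved that if both iterations converge separately, then the process converges once $p$ exceeds a threshold, and she estimated the $p$ which minimizes the work. The threshold may be large, and it is usually unknown. One would like an inner process which needs no threshold and which costs little more than a multiplication by $M$.

These two requirements have been met separately. Lanzkron, Rose and Szyld [10] and Frommer and Szyld [7] showed that there is no threshold when the outer splitting is regular and the inner one is weak regular. For M-matrices, weak regular splittings arise from the Jacobi and Gauss–Seidel methods, incomplete factorizations [12], Schwarz methods [2] and certain multilevel methods [13]. To our knowledge, none of these has both nearly linear cost and a uniform rate on all M-matrices.

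Fast solvers are given by Lee, Peng and Spielman [11] for symmetric diagonally dominant matrices, by Cohen et al. [4] for Eulerian Laplacians, and by Ahmadinejad et al. [1] for M-matrices, the last at a cost which depends on the conditioning. These solvers control a norm of the error and give no information on signs. Farfan, Ghadiri and Yang [6] obtain relative accuracy in every component for symmetric diagonally dominant M-matrices with integer entries, at a cost of $m2^{O(\sqrt{\log n})}$ times logarithmic factors.

In this paper we meet both requirements for every nonsingular M-matrix, with a cost per step that exceeds $m$ only by a power of $\log n$ (Theorems 1 and 3). The same construction gives relative accuracy in every component, again for every nonsingular M-matrix (Theorem 2). As with a triangular factorization, the matrix must first be prepared. The preparation has polynomial cost and we count exact operations, whereas [6] needs no separate preparation and counts bit operations.

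We use the solver of [4] as a subroutine, and we borrow several ideas. The use of hitting probabilities as distances is taken from [6], and the decreasing threshold in Theorem 2 from [6] and [8]. Decompositions of directed graphs by inward and outward balls occur in Bernstein, Nanongkai and Wulff-Nilsen [3] and, with overlap, in Haeupler, Jiang and Saranurak [9]. Contraction of heavy edges by classes of weight is used by Spielman and Teng [15].

## 2. Definitions

Inequalities and absolute values are taken entry by entry, and $\mathbf 1$ is the vector of ones. Throughout, $M$ is a nonsingular M-matrix of order $n\ge2$ with $m$ nonzero entries. Thus its off-diagonal entries are nonpositive and $M^{-1}\ge0$. For $w>0$ we put $\|v\|_w=\max_x|v(x)|/w(x)$.

An *operation* is an exact arithmetic operation or a comparison. We write $\tilde O(a)$ for a quantity bounded by $c_1a(\log n)^{c_2}$, where $c_1,c_2$ are absolute constants.

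The inner iteration for $Mv=d$ has the form

$$v\leftarrow v+B(d-Mv)=Tv+Bd,\qquad T=I-BM. \tag{2}$$

We call $B$ *admissible* if $B\ge0$ and $T\ge0$. If also $\rho(T)<1$, then $B$ is nonsingular and $M=B^{-1}-(B^{-1}-M)$ is a convergent *weak regular splitting*. A succession of admissible steps is admissible, because

$$T_1T_2=I-(B_1+T_1B_2)M. \tag{3}$$

At the $k$th outer step we take $d=Ng^k+b$, start from $g^k$, and perform $p_k$ steps (2) to obtain $g^{k+1}$. The error $g^k-f$ is then multiplied by $C_{p_k}$, where

$$C_p=T^p+B_pN,\qquad B_p=\sum_{j<p}T^jB=(I-T^p)M^{-1}. \tag{4}$$

An admissible $B$ satisfies $0\le B\le M^{-1}$, since $M^{-1}-B=TM^{-1}$. Accuracy in norm does not ensure this. For example, $M=\operatorname{tridiag}(-2,3,-1)$ has $\|M^{-1}\|_\infty\le n$, but the $(1,n)$ entry of its inverse is $1/(2^{n+1}-1)$.

A *network* is a directed graph with positive arc weights $c_a$, in which the weights entering and leaving each vertex have equal sums. Parallel arcs are allowed. Its Laplacian and energy are

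$$(Lu)(x)=\sum_{a:x\to y}c_a\,(u(x)-u(y)),\qquad \mathcal E(u)=u^TLu=\tfrac12\sum_{a:x\to y}c_a\,(u(x)-u(y))^2, \tag{5}$$

the second sum being over all arcs. We quote the following result.

**PROPOSITION** (Cohen et al. [4]). *There is an absolute constant $c$ with the following property. Let a connected network have $k$ arcs, whose weights differ by a factor of at most $R$, and let $0<\varepsilon\le\frac12$. Then there is a matrix $Z$, which can be applied in $O(k\log^c(kR/\varepsilon))$ operations, such that $\mathcal E(u-ZLu)\le\varepsilon^2\mathcal E(u)$ for all $u$.*

Here $Z$ consists of a fixed number of Richardson steps, preconditioned by a sparse approximate LU factorization. The factorization is found by a randomized algorithm of polynomial cost.

## 3. Convergence

We first construct the inner process. Operation counts in this section exclude the preparation, which is discussed in § 5.

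**THEOREM 1.** *Let $w>0$ and $Mw\ge0$. Then there is an admissible $B$, which can be applied in $\tilde O(m)$ operations, such that $Tw\le\frac12w$.*

Let $W=\operatorname{diag}(w)$ and let $D$ be the diagonal of $MW$. If $\hat B$ has the required properties for $D^{-1}MW$ and the weight $\mathbf 1$, then $W\hat BD^{-1}$ has them for $M$ and $w$. We may therefore assume

$$M=I-Q,\qquad Q\ge0,\qquad Q\mathbf 1\le\mathbf 1,\qquad w=\mathbf 1. \tag{6}$$

We regard $Q$ as the transition matrix of a Markov chain which is killed at $x$ with probability $(M\mathbf 1)(x)$.

For a set $U$ of indices, let $\operatorname{vol}U$ be the number of nonzero entries of $M$ in the rows belonging to $U$. Let $M_U$ be the principal submatrix and $G_U=M_U^{-1}$. Matrices on $U$ are extended by zeros where necessary. For $x,y\in U$, let $h_U(x,y)$ be the probability that the chain started at $x$ visits $y$ before leaving $U$, with $h_U(x,x)=1$. The strong Markov property gives

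$$h_U(x,z)\ge h_U(x,y)h_U(y,z),\qquad G_U(x,y)=h_U(x,y)G_U(y,y). \tag{7}$$

To *run* $U$ is to let the chain move until it is outside $U$ or killed. The transition matrix of a run is $E_U=I-G_UM$, which is also the error operator for exact solution of the equations in $U$. Finally, put

$$\ell=\lceil\log_2m\rceil,\qquad \lambda=1/(8mn),\qquad \eta=\lambda^{2\ell^2}, \tag{8}$$

so that $\log(1/\eta)=O(\log^3n)$.

The proof of Theorem 1 requires three lemmas. The first finds overlapping sets on which each column of $G_U$ varies by a factor of at most $1/\eta$. The second solves the equations on such a set in the maximum norm. The third corrects the signs.

**LEMMA 1.** *There are nonempty sets $U_1,\dots,U_s$ such that*

(i) *$\sum_i\operatorname{vol}U_i\le2m$, and hence $s\le 2m$;*

(ii) *$h_{U_i}(x,y)\ge\eta$ for all $x,y\in U_i$;*

(iii) *$\|E_{U_1}\cdots E_{U_s}\|_\infty\le\frac14$.*

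*Proof.* We define a list of subsets for each nonempty $U$ recursively. For $x\in U$, the outward and inward balls of radius $r$ are

$$\{y\in U:h_U(x,y)\ge\lambda^r\},\qquad \{y\in U:h_U(y,x)\ge\lambda^r\}.$$

Suppose that every ball of radius $\ell^2$ has volume greater than $\frac12\operatorname{vol}U$. Then the outward ball of any $x$ meets the inward ball of any $y$, and (7) gives $h_U(x,y)\ge\eta$. In this case the list consists of $U$ alone.

Otherwise there are balls $S_0\subseteq\dots\subseteq S_{\ell^2}$, with a common center and direction, such that $\operatorname{vol}S_{\ell^2}\le\frac12\operatorname{vol}U$. Their volumes lie between $1$ and $2^\ell$. Hence $\operatorname{vol}S_{r+1}\le2^{1/\ell}\operatorname{vol}S_r$ for some $r<\ell^2$. Put

$$(U',U'')=\begin{cases}(U\setminus S_r,\ S_{r+1})&\text{for outward balls},\\ (S_{r+1},\ U\setminus S_r)&\text{for inward balls}.\end{cases}$$

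These are nonempty proper subsets of $U$ whose union is $U$. In both cases (7) gives

$$h_U(y,z)<\lambda\qquad(y\in U\setminus U',\ z\in U\setminus U''). \tag{9}$$

The list of $U$ is that of $U'$ followed by that of $U''$. Let $U_1,\dots,U_s$ be the list of the whole index set. Then (ii) holds.

Write $v=\operatorname{vol}U$ and $a=\operatorname{vol}S_r$. We have

$$(\operatorname{vol}U')^{1+1/\ell}+(\operatorname{vol}U'')^{1+1/\ell}\le(v-a)v^{1/\ell}+2^{1/\ell}a\,(v/2)^{1/\ell}=v^{1+1/\ell}.$$

By induction $\sum\operatorname{vol}U_i\le m^{1+1/\ell}\le2m$, which is (i).

Now run the sets in the list of $U$ in order, from any starting point. A chain which is outside $U$ is not moved by any of these runs. We claim that the chain ends in $U$ with probability at most $(s_U-1)n\lambda$, where $s_U$ is the length of the list. This is clear if $s_U=1$. Otherwise, ending in $U$ requires one of three events:

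- the chain is in $U'$ after the list of $U'$;
- it is in $U''$ after the list of $U''$;
- during the list of $U''$ it passes from $U\setminus U'$ to $U\setminus U''$ without leaving $U$.

By induction and (9), their probabilities are at most $(s_{U'}-1)n\lambda$, $(s_{U''}-1)n\lambda$ and $n\lambda$. This proves the claim. For the whole index set it bounds the row sums in (iii) by $2mn\lambda=\frac14$. ∎

**LEMMA 2.** *For every nonempty $U$ there is a matrix $Z$, which can be applied in $\tilde O(\operatorname{vol}U)$ operations, such that $\|I-ZM_U\|_\infty\le\frac12$.*

*Proof.* We pass to a network and then reduce to networks whose weights have a limited range. Write $\operatorname{osc}u=\max u-\min u$.

*Reduction to a network.* Let $\pi=\mathbf 1^TG_U>0$. The matrix $\operatorname{diag}(\pi)M_U$ has nonnegative row sums and unit column sums. Border it with a row and a column, indexed by $0$, so that all row and column sums vanish. The result is the Laplacian $L$ of a connected network with at most $2\operatorname{vol}U$ arcs. The numbers of vertices and arcs are at most $q=4n^2\ge16$.

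If $u$ is extended by $u(0)=0$, then $Lu$ is obtained linearly from $M_Uu$ in $O(|U|)$ operations. It suffices to find $Z$, of the stated cost, with

$$\operatorname{osc}(u-ZLu)\le\varepsilon\operatorname{osc}u\quad\text{for all }u \tag{10}$$

and $\varepsilon=\frac14$. Indeed, after the computed value at $0$ is subtracted from all components, the error is at most $\frac14\operatorname{osc}u\le\frac12\|u\|_\infty$.

*Three facts about connected networks.* If $x$ and $y$ are joined by a path of at most $j$ arcs, each of weight at least $\tau$, then by the Cauchy–Schwarz inequality

$$|u(x)-u(y)|^2\le2j\,\mathcal E(u)/\tau. \tag{11}$$

Let $\delta_x$ denote a unit vector. A connected network is strongly connected, so $L\phi=\delta_y-\delta_x$ has a solution. By the maximum principle its extreme values are attained on $\{x,y\}$. Also $\mathcal E(\phi)=\phi(y)-\phi(x)$. For $x,y$ as in (11) it follows that

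$$\operatorname{osc}\phi=\mathcal E(\phi)\le2j/\tau. \tag{12}$$

Lastly, the balance of the weights at each vertex gives

$$Lu=\sum_{a:x\to y}c_a\,u(y)\,(\delta_y-\delta_x). \tag{13}$$

*Classes of weights.* Put

$$H=\lceil\log_22q\rceil,\qquad \varepsilon_t=\tfrac14q^{6(t-H)}\quad(0\le t\le H),\qquad \Lambda=\varepsilon_0^{-2}.$$

Write the network as a sum of at most $q$ directed cycles, each of constant weight. This is done by repeatedly subtracting a cycle with the weight of its lightest arc.

Let $\tau_0$ be the largest cycle weight. As long as some cycle weight is at most $\tau_{j-1}$, let $c$ be the largest such weight and put $\tau_j=\min(\tau_{j-1}/\Lambda,\ c)$. Class $j$ consists of the cycles with weights in $(\tau_j,\tau_{j-1}]$. An empty class is followed by a nonempty one, so there are $J\le2q$ classes. Moreover $\tau_{j-1}\ge\Lambda\tau_j$, with equality if class $j$ is nonempty. The class of an arc is the least class of a cycle containing it.

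The network $[i,k]$ is formed by keeping the cycles of class at most $k$, contracting those of class less than $i$, and deleting loops. Its arcs have classes between $i$ and $k$. We prove by induction on $t$ that if $k-i\le2^t$, then each component of $[i,k]$ has a matrix $Z$ satisfying (10) with $\varepsilon=\varepsilon_t$. For a single vertex we take $Z=0$. The case of $[1,J]$ and $t=H$ is the one required.

If $k-i\le1$, the weights differ by a factor of at most $q\Lambda^2$. We apply the Proposition with accuracy $\varepsilon_0/(q^2\Lambda)$. Then (5) and (11) give (10) with $\varepsilon=\varepsilon_0$.

*Inductive step.* Let $2\le k-i\le2^t$, and put $j=\lfloor(i+k)/2\rfloor$, $\tau=\tau_j$ and $\varepsilon=\varepsilon_{t-1}$. Let $L$ be the Laplacian of a component of $[i,k]$, and let $L'$ be the part contributed by cycles of class at most $j$. The components of $L'$ are components of $[i,j]$.

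The cycles of class less than $j$ divide the vertices into smaller components, which we call aggregates. Let the columns of $\Pi$ be their indicator vectors. Then $L''=\Pi^TL\Pi$ is the Laplacian of a component of $[j,k]$.

We are given $Lu$, and for the analysis we may assume $0\le u\le1$. Each arc has weight at most $q\tau$ in $L-L'$. Thus $\xi=(L-L')u$ satisfies $\|\xi\|_1\le q^2\tau$.

On each component of $L'$ fix a vertex $o$, and alter the entry of $Lu$ at $o$ so that the sum over the component vanishes. The altered vector on that component is

$$L'u+\sum_x\xi(x)(\delta_x-\delta_o)=L'(u+z),$$

where $z(o)=0$. All arcs of $L'$ have weight at least $\tau$, so (12) gives $\operatorname{osc}z\le2q^3$. Two vertices of an aggregate are joined by arcs of weight at least $\Lambda\tau$. Applying (11) and (12) to each term of $z$, we find that its oscillation on an aggregate is at most $2q^3\Lambda^{-1/2}\le2q^3\varepsilon$.

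Apply the inductive solver on each component of $L'$, and subtract a constant so that the result $y$ vanishes at $o$. On that component $\operatorname{osc}(u+z-y)\le3q^3\varepsilon$. Hence $|u-y|\le6q^3$ everywhere, and $u-y$ has oscillation at most $5q^3\varepsilon$ on each aggregate. We may therefore write

$$u-y=\Pi v+r,\qquad |v|\le6q^3,\qquad 0\le r\le5q^3\varepsilon.$$

By (13), and by (12) for paths of one arc, $\Pi^TLr=L''z'$ with $\operatorname{osc}z'\le10q^4\varepsilon$. Thus $\Pi^T(Lu-Ly)=L''(v+z')$.

With $Z''$ the inductive solver for $L''$, we return $y+\Pi Z''\Pi^T(Lu-Ly)$. This is a linear function of $Lu$. Its error is

$$r-\Pi z'+\Pi(I-Z''L'')(v+z'),$$

and the oscillation of the error is at most

$$5q^3\varepsilon+10q^4\varepsilon+\varepsilon(12q^3+10q^4\varepsilon)\le37q^4\varepsilon\le\varepsilon_t.$$

This completes the induction.

*Cost.* Apart from its recursive calls, a step costs a constant times the number of its arcs. Each class belongs to at most two intervals at each depth, and to at most two terminal intervals. The depth is $O(\log n)$ and $\log\Lambda=O(\log^2n)$. The total cost is therefore $\tilde O(\operatorname{vol}U)$. ∎

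**LEMMA 3.** *For each set $U_i$ of Lemma 1 there is an admissible $B_i$, supported on $U_i\times U_i$, for which step* (2) *costs $\tilde O(\operatorname{vol}U_i)$ operations. With $T_i=I-B_iM$, it satisfies $\|T_i-E_{U_i}\|_\infty\le\eta$ and*

$$B_i(x,\cdot)\ge\tfrac12\eta\,B_i(x',\cdot),\qquad T_i(x,\cdot)\ge\tfrac12\eta\,T_i(x',\cdot)\qquad(x,x'\in U_i). \tag{14}$$

*Proof.* Write $U=U_i$ and $\sigma=\eta/(6n)$. By repeating the iteration of Lemma 2 $O(\log^3n)$ times, we obtain $Z$ with $\|I-ZM_U\|_\infty\le\sigma$. We store the row vector $\mathbf 1^TG_U$ and define, on $U$,

$$B_i=Z-2\sigma\mathbf 1(\mathbf 1^TG_U),\qquad F=I-B_iM_U=(I-ZM_U)+2\sigma\mathbf 1\mathbf 1^T.$$

The entries of $F$ lie in $[\sigma,3\sigma]$, so $\|F\|_\infty\le\eta/2$. By (7) and Lemma 1(ii), we have $\eta G_U(y,y)\le G_U(x,y)\le G_U(y,y)$. Since $B_i=G_U-FG_U$, it follows that

$$\tfrac12\eta\,G_U(y,y)\le B_i(x,y)\le G_U(y,y)\qquad(x,y\in U).$$

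The rows of $T_i$ outside $U$ are those of the identity. The rows in $U$ agree with $F$ in the columns of $U$, and with $B_iQ$ in the other columns. This proves admissibility and (14).

Further, $T_i-E_U=FG_UM=F(I-E_U)$, which has norm at most $\eta$. Step (2) needs the residual only on $U$, so its cost is as stated. ∎

*Proof of Theorem 1.* Perform the steps of Lemma 3 in the order $i=s,\dots,1$. By (3) this is an admissible step with $T=T_1\cdots T_s$. By Lemma 1(i) it costs $\tilde O(m)$.

Since $T_i\ge0$ and $T_i\mathbf 1=\mathbf 1-B_iM\mathbf 1\le\mathbf 1$, each $T_i$ has norm at most one. The same holds for $E_{U_i}$. Replacing the factors one at a time, we obtain

$$\|T_1\cdots T_s\|_\infty\le\tfrac14+s\eta\le\tfrac12. \tag{15}$$

This proves the theorem. ∎

The components of a solution may differ by arbitrarily large factors, and (15) then says little about the small ones. We now show that all of them can be found accurately by visiting the same sets in an order which depends on the data.

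**THEOREM 2.** *After a preparation depending only on $M$, the following holds. Given $d\ge0$ and $0<\varepsilon\le\frac12$, one can compute in $\tilde O(m\log(1/\varepsilon))$ operations a vector $y$ such that*

$$(1-\varepsilon)M^{-1}d\le y\le M^{-1}d. \tag{16}$$

*Proof.* The statement is invariant under positive diagonal scalings. Using $w=M^{-1}\mathbf 1$, we may assume (6) and take $U_i,B_i,T_i$ as above. Put $u=M^{-1}d$ and $\Psi_i(y)=T_iy+B_id$. Then

$$u-\Psi_i(y)=T_i(u-y),\qquad T_iu\le u. \tag{17}$$

We start from $y=0$. To *visit* $U_i$ is to replace $y$ by $\max(y,\Psi_i(y))$. Thus $y$ never decreases, and $y\le u$ by (17).

*The process.* Each index $z$ has a reported value $\bar y(z)$, initially zero, which is reset to $y(z)$ whenever $y(z)>2\bar y(z)$. The *key* $\kappa_i$ is the largest of the numbers $(B_id)(x)$ and $T_i(x,z)\bar y(z)$, over $x\in U_i$ and all $z$. Keys never decrease. From $\bar y\le y\le2\bar y$ and (14) we obtain

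$$\tfrac12\eta\,\kappa_i\le\Psi_i(y)(x)\le3n\kappa_i\qquad(x\in U_i). \tag{18}$$

Each set is *waiting*, *active* or *finished*. Initially all are waiting, and a level $\theta$ is set to $\infty$. With $\alpha=1/(12ns)$, a waiting set becomes active as soon as $\kappa_i\ge\alpha\theta$. We repeat the following round.

(a) If no set is active, let $\kappa$ be the largest key of a waiting set, or zero if there is none. Stop if $\kappa=0$, and otherwise put $\theta=\kappa/\alpha$.

(b) For $i=s,\dots,1$, visit $U_i$ if it is active when its turn comes.

(c) Replace $\theta$ by $3\theta/4$. Declare finished every active set on which $y\ge s\theta/\varepsilon$.

*Accuracy.* Let $\beta$ be $\varepsilon/s$ times the number of finished sets. We claim that throughout

$$u-y\le\beta u+\theta\mathbf 1,\qquad\text{and}\qquad u-y\le\beta u\ \text{ on finished sets}. \tag{19}$$

Consider a pass through $i=s,\dots,1$ in which the active sets are visited. Suppose that at its start $u-y\le\beta u+a\mathbf 1$ with $a\ge0$, and that the second part of (19) holds. Suppose also that each set which is waiting at its turn has key at most $\kappa$. We show that after turn $i$,

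$$u-y\le\beta u+aT_i\cdots T_s\mathbf 1+3n\kappa(s-i+1)\mathbf 1. \tag{20}$$

Outside $U_i$ this follows from the preceding turn, since those rows of $T_i$ are rows of the identity. On a finished set it follows from (19). On a visited set the new error is at most $T_i(u-y)$. On a waiting set, (17) and (18) give

$$u-y\le u\le T_i(u-y)+3n\kappa\mathbf 1.$$

In these last two cases (20) follows from the preceding turn, because $T_i\ge0$, $T_iu\le u$ and $T_i\mathbf 1\le\mathbf 1$. By (15), the pass therefore replaces $a$ by

$$a/2+3ns\kappa. \tag{21}$$

When no set is active, a pass changes nothing. We may then apply (21) repeatedly, starting from $a=\|u\|_\infty$, and obtain in the limit $a=6ns\kappa=\kappa/(2\alpha)$. This proves (19) after (a), and it proves (16) if the process stops.

In (b) we take $a=\theta$ and $\kappa=\alpha\theta$, so that (21) equals $3\theta/4$. On a set which is newly finished in (c) we have $\theta\le\varepsilon u/s$, and $\beta$ increases by at least $\varepsilon/s$. Hence (19) is preserved.

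*Cost.* The level never increases. A set which becomes active at level $\theta_0$ is visited or finished by the end of the next round. After a visit, $y\ge\eta\alpha\theta_0/2$ on the set, by (18). It is therefore finished within

$$O\big(\log(s/(\varepsilon\eta\alpha))\big)=O(\log^3n+\log(1/\varepsilon))$$

rounds. Every round before the last has an active set. Hence the process stops, and the visits cost $\tilde O(m\log(1/\varepsilon))$ in all.

Suppose $y(z)$ first becomes positive at level $\theta$. Its new value is at least $\eta\alpha\theta/2$ by (18). Just before, (19) gave $u(z)\le\theta/(1-\varepsilon)\le2\theta$. Thus each index reports $O(\log^3n)$ times.

A report from $z$ affects only the keys for which $\max_{x\in U_i}T_i(x,z)\ne0$. We store these coefficients, of which there are at most $\sum\operatorname{vol}U_i\le2m$. The initial keys cost $\tilde O(m)$. We keep the waiting sets in a heap ordered by key, and the active sets in a search tree ordered by index, so that skipped turns cost nothing. The bookkeeping is then within the stated bound. ∎

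**COROLLARY 2.1.** *The preparation in Theorem 1 may be made independently of $w$. Given $w$, a suitable $B$ is then found in $\tilde O(m)$ operations.*

*Proof.* Apply Theorem 2 with $d=Mw$ and $\varepsilon=\frac12$, and record which components change at each visit. That visit is the step (2) for the matrix obtained from $B_i$ by replacing its other rows by zero. This matrix is admissible. By (3), the recorded steps form an admissible $B$ with $Bd=y$. Hence $Tw=w-y\le\frac12w$. ∎

We now return to the two-stage process. The positivity argument is that of [7] and [10], and Theorem 1 supplies the rate and the cost.

**THEOREM 3.** *Let $w>0$, $0<\gamma<1$ and $|N|w\le\gamma Mw$. Then $A$ is nonsingular. With the inner iteration of Theorem 1, and any $p_k\ge1$,*

$$\|g^{k+1}-f\|_w\le\gamma_{p_k}\|g^k-f\|_w,\qquad \gamma_p=\gamma+2^{-p}(1-\gamma)<1. \tag{22}$$

*Proof.* The hypothesis gives $Mw\ge0$ and $|M^{-1}N|w\le\gamma w$. Thus Theorem 1 applies and $A$ is nonsingular. Since $T\ge0$ and $B_p\ge0$, equation (4) gives

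$$|C_p|w\le T^pw+\gamma B_pMw=\gamma w+(1-\gamma)T^pw\le\gamma_pw.$$

This is (22). ∎

**COROLLARY 3.1.** *If $\rho(M^{-1}|N|)<\gamma<1$, then* (22) *holds for a suitable $w$ and the corresponding $B$. In particular, for a convergent splitting with $N\ge0$, the number $\gamma$ may be taken arbitrarily close to the spectral radius of the exact outer iteration.*

*Proof.* The Neumann series shows that $(\gamma M-|N|)^{-1}\ge0$. Take $w=(\gamma M-|N|)^{-1}\mathbf 1$. ∎

The factor $\gamma_p$ has the form found in [14, Corollary 2.2] under symmetry assumptions. A bound on the norm of $T$ alone would not give it. For example, let

$$M=I,\qquad N=\gamma\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad T=-\tfrac12I.$$

For odd $p$, the matrix $C_p$ has the eigenvalue $-\gamma-2^{-p}(1+\gamma)$. The threshold is therefore unbounded as $\gamma\to1$.

## 4. Examples and applications

Consider first a difference approximation of positive type to a second order elliptic equation, with a bounded stencil and a nonsingular matrix $L$. Then $L$ is an M-matrix, $L\mathbf 1\ge0$ and $m=O(n)$. Theorem 1 gives an order-preserving iteration which halves the maximum error in $\tilde O(n)$ operations. The bound is uniform in the region, the jumps and anisotropy of the coefficients, and the strength of the convection.

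Theorem 3 extends to nonlinear equations $Mf=\Phi(f)$, provided that

$$|\Phi(g)-\Phi(g')|\le N|g-g'|,\qquad N\ge0,\qquad Nw\le\gamma Mw.$$

The map $M^{-1}\Phi$ is then a contraction, so there is a unique solution $f$. The two-stage step is $g^{k+1}=T^{p_k}g^k+B_{p_k}\Phi(g^k)$. Hence $|g^{k+1}-f|\le C_{p_k}|g^k-f|$, and (22) follows as before. If $\Phi$ preserves order, so does this step. Iterates started below or above $f$ then remain so, and they give two-sided bounds however early the inner iterations are stopped.

As an example, take mildly nonlinear equations of the kind studied by Douglas [5],

$$Lf+\varphi(f)=b,$$

where $\varphi$ acts on each component and $0<a_1\le\varphi'\le a_2$ with $a_1<a_2$. We may use $M=L+a_2I$, $\Phi(g)=a_2g-\varphi(g)+b$, $w=\mathbf 1$ and $\gamma=1-a_1/a_2$.

For simultaneous equations with a block Jacobi outer iteration, $M$ consists of the diagonal blocks and $N$ contains the coupling terms. Corollary 3.1 applies if the blocks are M-matrices and $\rho(M^{-1}|N|)<1$. The coupling may be dense and may have either sign. By Corollary 2.1, a change of coupling requires no new preparation. We do not assert that the biharmonic examples of [14] satisfy these conditions.

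Finally, consider power iteration for $M^{-1}N$ with $N\ge0$, as in the reactor problems of Wachspress [16]. Let $g^0\ge0$, and compute $g^{k+1}$ by Theorem 2 with $d=Ng^k$. By induction,

$$(1-\varepsilon)^k(M^{-1}N)^kg^0\le g^k\le(M^{-1}N)^kg^0. \tag{23}$$

Thus even very small components, such as the flux behind a shield, follow the exact outer iteration with small relative error while $k\varepsilon$ is small. If $g^k>0$, the Collatz–Wielandt inequalities also give

$$\min_x\frac{g^{k+1}(x)}{g^k(x)}\le\rho(M^{-1}N)\le\frac1{1-\varepsilon}\max_x\frac{g^{k+1}(x)}{g^k(x)}. \tag{24}$$

## 5. Estimates of work

Following [14], we measure work by the number of inner iterations and choose the $p_k$ to minimize the bound on the error. Convexity of $t\mapsto t^p$ gives

$$\gamma_p=\gamma\cdot1^p+(1-\gamma)(\tfrac12)^p\ge\Big(\frac{1+\gamma}2\Big)^p=\gamma_1^p. \tag{25}$$

Since also $-\log\gamma_1\ge(1-\gamma)/2$, we obtain the following.

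**COROLLARY 3.2.** *Under the conditions of Theorem 3, the choice $p_k=1$ minimizes $\prod_k\gamma_{p_k}$ among all sequences with a given sum. With this choice the error is reduced by a factor $\varepsilon$ in at most*

$$\lceil2(1-\gamma)^{-1}\log(1/\varepsilon)\rceil \tag{26}$$

*outer steps. Each step costs one multiplication by $N$ and $\tilde O(m)$ further operations.*

It remains to count the preparation. Lemma 1 requires fewer than $4m$ inversions of principal submatrices, from which the balls are found by (7). Lemma 2 requires a cycle decomposition, a sorting of weights, and polynomially many calls to the algorithm of [4]. The inequality in the Proposition can be checked by a test of semidefiniteness, and a call can be repeated if it fails. The vectors and coefficients stored in Lemma 3 and Theorem 2 are found by matrix multiplication. The expected number of operations is therefore bounded by a polynomial in $n$, independently of the entries of $M$.

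The preparation is not shown to have nearly linear cost, so the results concern repeated solutions with one matrix, as in a two-stage process. The power of $\log n$ is large, and we have not tried to reduce it. Although $B$ and $T$ are nonnegative, their evaluation uses subtraction, and we make no claim about rounding errors. It remains open whether the preparation can be done in $\tilde O(m)$ operations, and whether $O(m)$ operations per step suffice in Theorem 1.
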